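\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\hL}{\hat{\mathbf{L}}}
\newcommand{\hy}{\mathbf{h}_y}
\newcommand{\fx}{\mathbf{f}_{\mathbf{x}}}
\newcommand{\fy}{\mathbf{f}_y}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\lp}{[\log p(\bc_i\mid\bx)]_i}

\title{Subtract First, Average Later: Is One Coupling Enough to Link
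Next-Token Prediction to Latent Concepts?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Liu et al.\ expresses the representation learned by a next-token
predictor as an affine function of the log-posterior of discrete latent
concepts, plus a remainder. The remainder is zero when the generative map is
invertible, and is claimed to vanish in a limit of approximate invertibility.
We give a shorter proof, which takes one expectation of one identity under a
maximal coupling. This step: 1) gives the formula with the original
coefficients, 2) bounds the remainder without asymptotics, and 3) covers the
invertible and approximately invertible cases together. When the model varies
along the limit, the original proof uses a lower bound on posterior
probabilities that its statement omits. We use a weaker form of that bound, and
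show by a three-state example that the limit claim is false without it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many concepts that people recognize can be read linearly from the
representations of large language models (LLMs). One way to explain this is to
treat concepts as latent variables that generate text, and to ask what accurate
next-token prediction reveals about them. \citet{park2024} formalize linear
representations through counterfactual pairs. \citet{jiang2024} derive
linearity for binary concepts that are mapped injectively to tokens.

\citet{liu2026a} allow general discrete concepts and a non-invertible
generative map. Their main result, Theorem~3.1, has three parts: an exact
formula with a remainder, an invertible case, and an approximately invertible
case. Their proof, the only one we know of, has a separate argument for each.
It averages an expansion of the log-likelihood for each token and subtracts the
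results. It then treats point-mass posteriors. Finally, it decomposes the
remainder into two sums, splits one of them at the posterior mode, and
estimates the pieces. Appendix~\ref{app:rw} discusses other related work.

\emph{Can all three parts be read from a single expectation?}

They can, if we subtract before averaging. The log-odds of two tokens can be
written using any two latent configurations, one for each token. The
coefficients in the theorem prescribe the distribution of each configuration,
but leave their joint distribution free. We choose the one that makes them
agree as often as possible. The Coverage Condition of \citet{liu2026a} then
bounds the error when they agree, and the TV Condition bounds the probability
that they do not.

\textbf{Contributions.} After recalling the model in Sec.~\ref{sec:setup}, we
state the theorem with an explicit error bound in Sec.~\ref{sec:theory}. Its
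proof consists of Eq.~\ref{eq:link} and the three short paragraphs of
Appendix~\ref{app:theorem}. We obtain the exact formula and the invertible case
as originally stated. We obtain the limit claim as stated for a fixed model,
and for varying models under a weaker form of a tail bound used in the original
proof. In Sec.~\ref{sec:insights}, we show that this bound cannot be dropped,
and that the Coverage Condition forces the representation to be nearly
constant.

\section{Setup: Discrete Latent Concepts and Their Posteriors}
\label{sec:setup}

We use the model and notation of \citet{liu2026a}. A latent configuration $\bc$
takes the values $\bc_1,\dots,\bc_\ell$. Given $\bc$, a discrete context $\bx$
and a token $y$ are drawn independently:
\begin{equation}
p(\bc,\bx,y)=p(\bc)\,p(\bx\mid\bc)\,p(y\mid\bc).
\label{eq:model}
\end{equation}
We consider only contexts with $p(\bx)>0$. We write $[\,\cdot\,]_i$ for a
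vector indexed by the configurations, and use the convention $0\log 0=0$.

\begin{definition}
For a pair $(\bx,y)$ of positive probability, let
\[
\epsilon(\bx,y)=1-\max_{\bc}p(\bc\mid\bx,y),\qquad
\mu(\bx,y)=\min\{p(\bc\mid\bx,y):p(\bc\mid\bx,y)>0\}.
\]
\end{definition}

The first quantity is the invertibility error of \citet{liu2026a}. The second
controls the size of the finite log-posteriors.

\section{Theory: Identifiability from One Coupling}
\label{sec:theory}

As in the original theorem, the predictor is assumed to match the true
next-token distribution:
\begin{equation}
p(y\mid\bx)=\frac{\exp\big(\fx(\bx)^T\fy(y)\big)}
{\sum_{y'}\exp\big(\fx(\bx)^T\fy(y')\big)},
\qquad \fx(\bx),\,\fy(y)\in\mathbb{R}^{\ell'}.
\label{eq:softmax}
\end{equation}
Factoring $p(\bc,y\mid\bx)$ in two ways, and using Eq.~\ref{eq:model}, gives
\begin{equation}
p(y\mid\bx)\,p(\bc\mid\bx,y)=p(\bc\mid\bx)\,p(y\mid\bc).
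\label{eq:bayes}
\end{equation}
Divide Eq.~\ref{eq:bayes} at $(y,\bc)$ by Eq.~\ref{eq:bayes} at $(y',\bc')$,
take logarithms, and substitute Eq.~\ref{eq:softmax}. Whenever
$p(\bc\mid\bx,y)$ and $p(\bc'\mid\bx,y')$ are positive, we get
\begin{equation}
\big(\fy(y)-\fy(y')\big)^T\fx(\bx)
=\log\frac{p(\bc\mid\bx)}{p(\bc'\mid\bx)}
+\log\frac{p(y\mid\bc)}{p(y'\mid\bc')}
-\log\frac{p(\bc\mid\bx,y)}{p(\bc'\mid\bx,y')}.
\label{eq:link}
\end{equation}
This is the only identity we need. We next recall the conditions of the
theorem.

\paragraph{Diversity Condition}
There are anchor tokens $y_0,\dots,y_{\ell'}$ for which the square matrix
$\hL=[\,\fy(y_1)-\fy(y_0),\dots,\fy(y_{\ell'})-\fy(y_0)\,]$ is invertible.

\paragraph{Notation Regarding $\bx$}
Call $\bx$ \emph{admissible} if, for each anchor, $p(\bc\mid\bx,y_j)>0$
whenever $p(\bc\mid y_j)>0$. This says exactly that the terms $h_{y_j}$ in the
theorem are finite, so the original formula already presupposes it. By
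Eq.~\ref{eq:bayes}, it holds whenever $\lp$ is a finite vector. For a given
$\bx$, put $\epsilon=\max_j\epsilon(\bx,y_j)$ and $\mu=\min_j\mu(\bx,y_j)$.

\paragraph{TV Condition}
Let $\tau=\max_j\TV\big(p(\bc\mid y_j),p(\bc\mid y_0)\big)$, where
$\TV(q,q')=\frac12\sum_{\bc}|q(\bc)-q'(\bc)|$. The condition is that
$\tau\,|\log\epsilon|\to0$.

\paragraph{Coverage Condition}
Let $\delta\ge0$ be the least number such that
\[
\big|\log p(\bc\mid\bx,y_j)-\log p(\bc\mid\bx,y_0)\big|\le\delta
\]
for every $j$ and every $\bc$ at which both probabilities are positive. The
condition is that $\delta\to0$. \citet{liu2026a} take the supremum over all
$\bc$, so their condition implies this one. Our $\delta$ is always finite.

\paragraph{Meaning of the Limit}
The original statement does not say what varies as $\epsilon\to0$ through
positive values. We treat both possibilities.
\begin{itemize}
\item[(F)] \emph{Fixed model.} Only the context varies. Nothing more is
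assumed.
\item[(V)] \emph{Varying model.} The distribution and the predictor may vary
too. In its bound on the first of its two sums, the original proof takes
$\log p(\bc\mid\bx,y_j)\approx\log\epsilon$ at every $\bc$ other than the mode
\citep[Appendix~D]{liu2026a}. We assume only the weaker tail bound
\begin{equation}
\log(1/\mu)=O(|\log\epsilon|).
\label{eq:tail}
\end{equation}
\end{itemize}
The original proof establishes the approximation by arguing that each entry of
the vector $\hy$ below tends to zero. Accordingly,
$\mathbf{u}\approx\mathbf{v}$ will mean
$\|\hL^T(\mathbf{u}-\mathbf{v})\|_\infty\to0$. This implies
$\mathbf{u}-\mathbf{v}\to0$ if $(\hL^T)^{-1}$ is fixed or stays bounded.

\begin{theorem}[Theorem~3.1 of \citealp{liu2026a}, with an explicit bound]
\label{thm:main}
Assume Eqs.~\ref{eq:model} and~\ref{eq:softmax} and the Diversity Condition.
Every admissible context satisfies
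\begin{gather}
\fx(\bx)=\bA\lp+\bb-(\hL^T)^{-1}\hy,\label{eq:main}\\
\|\hy\|_\infty\le\delta+\tau\log(1/\mu),\label{eq:bound}
\end{gather}
where
\begin{itemize}
\item $\hy=(h_{y_j}-h_{y_0})_{j=1}^{\ell'}$, with
$h_{y_j}=\mathbb{E}_{p(\bc\mid y_j)}[\log p(\bc\mid\bx,y_j)]$;
\item $\bb=(\hL^T)^{-1}(b_{y_j}-b_{y_0})_{j=1}^{\ell'}$, with
$b_{y_j}=\mathbb{E}_{p(\bc\mid y_j)}[\log p(y_j\mid\bc)]$;
\item $\bA=(\hL^T)^{-1}\bL$, with $\bL\in\mathbb{R}^{\ell'\times\ell}$ and
$L_{j,i}=p(\bc_i\mid y_j)-p(\bc_i\mid y_0)$.
\end{itemize}
In particular:
\begin{itemize}
\item[(i)] if $\epsilon=0$, then $\fx(\bx)=\bA\lp+\bb$;
\item[(ii)] if $\epsilon\to0$ in sense (F) or (V), and the TV and Coverage
Conditions hold, then $\fx(\bx)\approx\bA\lp+\bb$.
\end{itemize}
\end{theorem}

\begin{remark}
The proof is in Appendix~\ref{app:theorem}. Like the original, it obtains
Eq.~\ref{eq:main} from Bayes' rule and differences of logits. The saving is
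that the same step presents each entry of $\hy$ as the mean of one log-ratio,
which can be bounded on sight. The decomposition into two sums, the choice of a
mode, and the estimates on and off the mode are no longer needed. The original
decomposition also contains
$\sum_{\bc}p(\bc\mid y_0)\log p(\bc\mid\bx,y_j)$, which can be infinite when
the two posteriors have different supports, as they may at $\epsilon=0$. The
coupling never forms this sum, so one inequality gives both (i) and (ii).
\end{remark}

\section{Theory $\rightarrow$ Insights: What the Conditions Do}
\label{sec:insights}

This section describes the scope of part (ii). Neither result is used to prove
Theorem~\ref{thm:main}.

\subsection{Understanding the Coverage Condition}

Taking $\bc=\bc'$ in Eq.~\ref{eq:link} removes the first term on its right-hand
side and yields the following.

\begin{corollary}[Coverage Makes the Representation Nearly Constant]
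\label{cor:constant}
In the setting of Theorem~\ref{thm:main}, suppose that $\tau<1$. There is a
vector $\bb_0$, independent of the context, such that
$\|\hL^T(\fx(\bx)-\bb_0)\|_\infty\le\delta$ for every admissible $\bx$, with
$\delta$ evaluated at $\bx$.
\end{corollary}

The TV Condition gives $\tau<1$ for small $\epsilon$. Thus, if part (ii) is
read as asserting only that \emph{some} affine function of the log-posterior
approximates $\fx$, it holds for varying models even without
Eq.~\ref{eq:tail}, because a constant function does. The corollary also limits
what this regime can explain. Two contexts with $\delta\le\delta_0$ have anchor
log-odds within $2\delta_0$ of each other.

\subsection{Understanding the Tail Bound}

Approximate invertibility bounds the non-modal probabilities from above. It
does not keep their logarithms comparable to $\log\epsilon$. For the specified
$\bA$ and $\bb$, this gap cannot be closed by a different argument.

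\begin{proposition}[The Tail Bound Cannot Be Dropped]
\label{prop:tail}
Let $K(t)\to\infty$ as $t\downarrow0$, however slowly. For small $t$ there are
strictly positive models satisfying Eqs.~\ref{eq:model} and~\ref{eq:softmax},
with three equally likely latent values, three contexts, two tokens and
$\hL=1$, such that:
\begin{itemize}
\item $\epsilon(\bx,y)\sim t$ and $\mu(\bx,y)\sim t^{K(t)}$ for every pair
$(\bx,y)$;
\item the TV and Coverage Conditions hold at every context;
\item at a context of probability $1/3$, we have
$\big|\fx(\bx)-\bA\lp-\bb\big|\to\infty$.
\end{itemize}
\end{proposition}

Since these models are strictly positive, they also satisfy the Coverage
Condition in its original form. Hence the limit claim is false for varying
models under its printed hypotheses alone. In the example,
$\log(1/\mu)\sim K(t)|\log\epsilon|$, so the order of growth allowed in
Eq.~\ref{eq:tail} is the best possible.

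\section{Conclusion}

The identifiability theorem of \citet{liu2026a} follows by averaging a ratio of
two instances of Bayes' rule under a maximal coupling. The marginals of the
coupling give the affine formula. Its mass on and off the diagonal gives the
error bound $\delta+\tau\log(1/\mu)$. In view of
Corollary~\ref{cor:constant}, a natural next step is to find conditions for a
small remainder that, at positive $\epsilon$, still let the predictions depend
strongly on the context.

\appendix

\section{Related Work}
\label{app:rw}

\paragraph{Log-Posteriors in LLM Representations}
The model, the three named conditions, Eq.~\ref{eq:main}, and the idea of
averaging Bayes' rule against $p(\bc\mid y_j)$ are due to \citet{liu2026a}.
\citet{liu2026b} state a variant with the marginal log-posteriors of individual
concepts, under a conditional entropy assumption. That is a different
statement, and we do not address it.

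\paragraph{Identifiability of Softmax Models}
Cancelling the normalizer with a reference label and inverting a matrix of
differences is a standard step \citep{khemakhem2020,roeder2021,marconato2024}.
\citet{nielsen2025} show that two predictors can be close in KL divergence
while their representations are far from linearly related.
\citet{nielsen2026} recover guarantees through a distance between logits, or
through a lower bound on token probabilities. Proposition~\ref{prop:tail} rests
on the same phenomenon, that negligible probabilities can have large
logarithms, here for latent posteriors.

\paragraph{Bayes' Rule and Coupling}
The freedom to evaluate Eq.~\ref{eq:bayes} at any latent value is the
candidate's formula of \citet{besag1989}, also used by \citet{chib1995}.
Maximal coupling is classical \citep[Proposition~4.7]{levin2017}, and we recall
its construction in the proof. \citet{zhang2007} and \citet{sason2013} use it
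to bound differences of entropies. Our step is to couple the two free latent
values in Eq.~\ref{eq:link}, so that the formula and its error bound come from
the same expectation.

\section{Limitations}
\label{app:limit}

We do not prove the limit claim, with the specified $\bA$ and $\bb$, for
arbitrary varying models, since Proposition~\ref{prop:tail} refutes it. For
such models Eq.~\ref{eq:bound} still holds. Like the original,
Theorem~\ref{thm:main} concerns the last layer of a predictor that fits the
true distribution exactly, and it does not assert that $\bA$ is invertible. We
make no claim about the corollaries that \citet{liu2026a} derive from it.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}

\begin{proof}
Fix $j\in\{1,\dots,\ell'\}$. Draw $\bC\sim p(\bc\mid y_j)$ and
$\bC'\sim p(\bc\mid y_0)$ jointly, by putting mass
$\min\{p(\bc\mid y_j),p(\bc\mid y_0)\}$ on each pair $(\bc,\bc)$ and matching
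the leftover mass of the two distributions in any way. These minima sum to
$1-\TV\big(p(\bc\mid y_j),p(\bc\mid y_0)\big)$, so $\Pr(\bC\ne\bC')\le\tau$.
Since $\bx$ is admissible, Eq.~\ref{eq:link} applies with probability one:
\[
\big(\hL^T\fx(\bx)\big)_j
=\log\frac{p(\bC\mid\bx)}{p(\bC'\mid\bx)}
+\log\frac{p(y_j\mid\bC)}{p(y_0\mid\bC')}
-\underbrace{\log\frac{p(\bC\mid\bx,y_j)}{p(\bC'\mid\bx,y_0)}}_{D}.
\]

By definition, the three logarithms have expectations $(\bL\lp)_j$,
$b_{y_j}-b_{y_0}$ and $h_{y_j}-h_{y_0}$. Taking expectations for each $j$ and
multiplying by $(\hL^T)^{-1}$ gives Eq.~\ref{eq:main}. If $\bC=\bC'$, then
$|D|\le\delta$. Otherwise $|D|\le\log(1/\mu)$, because both probabilities in
$D$ lie in $[\mu,1]$. Hence $|\mathbb{E}D|\le\delta+\tau\log(1/\mu)$, which is
Eq.~\ref{eq:bound}.

If $\epsilon=0$, every nonzero $p(\bc\mid\bx,y_j)$ equals $1$. Then $\delta=0$
and $\mu=1$, so the bound is zero, proving (i). For (ii), we have $\delta\to0$
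and $\tau|\log\epsilon|\to0$. In case (F), $\tau$ is constant and must
therefore be $0$. In case (V), $\tau\log(1/\mu)=O(\tau|\log\epsilon|)$. In both
cases the bound tends to zero.
\end{proof}

\section{Proof of Corollary~\ref{cor:constant}}
\label{app:constant}

\begin{proof}
Since $\tau<1$, for each $j\ge1$ we can choose, independently of $\bx$, a
configuration $\bc^{(j)}$ at which both $p(\bc\mid y_j)$ and $p(\bc\mid y_0)$
are positive. Put
$\beta_j=\log\big(p(y_j\mid\bc^{(j)})/p(y_0\mid\bc^{(j)})\big)$. For admissible
$\bx$, Eq.~\ref{eq:link} with $(y,y')=(y_j,y_0)$ and $\bc=\bc'=\bc^{(j)}$ gives
$|(\hL^T\fx(\bx))_j-\beta_j|\le\delta$. Take
$\bb_0=(\hL^T)^{-1}(\beta_j)_{j=1}^{\ell'}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:tail}}
\label{app:tail}

\begin{proof}
Write $K=K(t)$ and $s=1/(\sqrt K\,\log(1/t))$, so that $s\to0$. Take $t<1/4$
small enough that $K\ge2$ and $s<1$. Let the latent value $c$ and the context
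$x$ range over $\{-1,0,1\}$. Define $w$ on the residues modulo $3$ by
$w(0)=1-t-t^K$, $w(1)=t$ and $w(-1)=t^K$, and set
\[
p(c)=\frac13,\qquad p(x\mid c)=w(c-x),\qquad
p(y_1\mid c)=\frac{1+sc}{2},\qquad p(y_0\mid c)=\frac{1-sc}{2}.
\]
Let $\ell'=1$, $\fy(y_1)=1$, $\fy(y_0)=0$ and
$\fx(x)=\log\big(p(y_1\mid x)/p(y_0\mid x)\big)$. Then Eq.~\ref{eq:softmax}
holds and $\hL=1$. Both $x$ and $y$ are uniformly distributed, so
\[
p(c\mid x)=w(c-x),\qquad p(c\mid y_1)=\frac{1+sc}{3},\qquad
p(c\mid y_0)=\frac{1-sc}{3}.
\]

Every $p(y\mid c)$, and hence every $p(y\mid x)$, lies in
$[\frac{1-s}2,\frac{1+s}2]$. Thus $\fx(x)\to0$, and Eq.~\ref{eq:bayes} gives
$p(c\mid x,y)=(1+O(s))\,w(c-x)$ for all $c,x,y$. It follows that
$\delta=O(s)\to0$ and $\mu(x,y)\sim t^K$. For small $t$ the mode is $c=x$, and
summing over the other two values gives
$\epsilon(x,y)=(1+O(s))(t+t^K)\sim t$. Since $\tau=2s/3$, we have
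$\tau|\log\epsilon|\sim2/(3\sqrt K)\to0$. So both conditions hold.

The substitution $c\mapsto-c$ shows that $b_{y_1}=b_{y_0}$, so $\bb=0$. Also
$\bA=\bL=\frac{2s}{3}(-1,0,1)$. At the context $x=0$,
\[
\bA\,[\log p(c_i\mid x)]_i
=\frac{2s}{3}\big(\log t-\log t^K\big)
=\frac{2(K-1)}{3\sqrt K}\longrightarrow\infty,
\]
whereas $\fx(0)-\bb\to0$.
\end{proof}

\end{document}
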